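# A Short Proof of the Mean-Field Control Approximation of Multi-Agent Reinforcement Learning with a Shared Global State

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-Field Control (MFC) replaces a large cooperative Multi-Agent Reinforcement Learning (MARL) problem by its infinite-population limit. Mondal, Aggarwal and Ukkusuri (2023) proved that the resulting error is $\mathcal O\big((\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|})/\sqrt N\big)$ even when the agents share, and influence, a random global state. Here $N$ is the number of agents, and $\mathcal X,\mathcal U$ are their local state and action spaces. We give a short, self-contained proof of their theorem, with the same range of discount factors and a slightly smaller bound. The idea is to run the mean-field update along the global states produced by the $N$-agent system itself. One scalar recursion then controls the error in the state distribution, and the global state only adds to the Lipschitz constant of the reward. The proof needs no sums over trajectories, no coupling of two global processes, and no continuity of a value function.

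## 1 Introduction

Large populations often act in an environment that they shape together. Households with batteries, for example, all respond to one electricity price, and their charging decisions move that price. Cooperative MARL models such systems, but its joint state space grows exponentially with the population. MFC avoids this growth by recording only the distribution of the local states and the current global state.

Without a global state, the error of MFC is easy to estimate. The empirical state distribution stays near a deterministic flow, and the expected distance between them obeys a linear recursion. A random global state appears to destroy this argument. The finite and infinite systems may draw different global states, after which their dynamics can be unrelated.

Mondal, Aggarwal and Ukkusuri (2023), cited below as MAU, therefore give up the recursion. They expand each future reward over all trajectories of the global state. They prove Lipschitz bounds for the composed transition maps, the trajectory probabilities and the expanded rewards, and then replace the finite dynamics by the limiting dynamics one step at a time. Their proof rests on twelve lemmas.

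Is this analysis of trajectories necessary? We show that it is not. The elementary recursion survives if the empirical distribution is compared with a different flow.

### 1.1 Our Contribution

We prove Theorem 1 of MAU with its explicit constants. Their sharper bound for models that do not depend on the action distribution follows from the same argument.

Our comparison flow is updated by the mean-field rule, but reads its global states from the $N$-agent system. There is thus only one global process, and no disagreement to track. This process has a slightly wrong transition law for the mean-field problem. However, changing a transition law by $\eta$ in $L_1$ changes the expected continuation value by at most $\eta$ times the supremum norm of that value. Hence we need only two facts about the mean-field value: it is bounded, and it satisfies the Bellman equation.

### 1.2 Related Works

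**Deterministic Mean-Field Limits:** Gast and Gaujal (2011) treat objects in a common environment whose limit is deterministic. Gu et al. (2021) and Mondal et al. (2022) obtain discounted $\mathcal O(1/\sqrt N)$ bounds without a global state. Our Lemma 1 is a form of the sampling inequality in the latter paper. Our Lemma 2 carries that paper's one-step estimates, which MAU also use, over to the new flow.

**Regularity-Based Proofs:** For common noise, Motte and Pham (2023) compare Bellman operators using Hölder continuity of the limiting value. For models with a major agent, Cui et al. (2024a, 2024b) prove convergence at each fixed time, uniformly over equi-Lipschitz test functions. Our proof does not propagate regularity through time.

**Coupling-Based Proofs:** The closest precedent we know is Bayraktar and Kara (2026), on finite-horizon control of a common hidden state. As an intermediate term, they evaluate the limiting action law along the hidden path of the finite system. They then couple that path with a second one and estimate the distance between the two. We use a similar intermediate object but need no second path.

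**Other Borrowed Ideas:** Driving a mean field by the state of a major player goes back at least to Huang (2010). Charging an error in a transition law against a bounded value is the idea of the simulation lemma (Kearns and Singh, 2002). We use it in the telescoping form familiar from Kakade and Langford (2002). Our contribution is to combine these ideas so that the multi-step analysis disappears.

## 2 MARL with a Shared Global State

Let $\mathcal X,\mathcal U,\mathcal G$ be finite sets of local states, actions and global states. Write $\Delta(\mathcal Y)$ for the probability simplex over $\mathcal Y$, $\delta_y$ for the point mass at $y$, and $|\cdot|_1$ for the $L_1$ norm. For scalar- or vector-valued $f$, put $\langle q,f\rangle\triangleq\sum_y q(y)f(y)$.

At time $t$, agent $i$ has state $x_t^i$ and takes action $u_t^i$, and the global state is $g_t^N$. Define
$$
\mu_t^N\triangleq\frac1N\sum_{i=1}^N\delta_{x_t^i},\qquad
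\nu_t^N\triangleq\frac1N\sum_{i=1}^N\delta_{u_t^i},\qquad
z_t^N\triangleq(\mu_t^N,g_t^N,\nu_t^N).
$$
The model consists of a reward $r(x,u,z)\in\mathbb R$ and transition laws $P(x,u,z)\in\Delta(\mathcal X)$ and $P_G(z)\in\Delta(\mathcal G)$, where $z\in\Delta(\mathcal X)\times\mathcal G\times\Delta(\mathcal U)$. A policy is a map $\pi:\mathcal X\times\Delta(\mathcal X)\times\mathcal G\to\Delta(\mathcal U)$. All agents follow one sequence $\boldsymbol\pi=(\pi_t)_{t\ge0}$ of policies from an admissible class $\Pi$.

Let $\mathcal F_t$ be the history up to and including the states at time $t$, before the actions are drawn. A step has two stages.

1. Given $\mathcal F_t$, the actions $u_t^i\sim\pi_t(x_t^i,\mu_t^N,g_t^N)$ are independent.
2. Given $\mathcal F_t$ and these actions, the states $x_{t+1}^i\sim P(x_t^i,u_t^i,z_t^N)$ are independent, and $g_{t+1}^N\sim P_G(z_t^N)$.

MAU also require $g_{t+1}^N$ to be conditionally independent of the new local states. We will not need this.

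For $\gamma\in(0,1)$ and initial states $\boldsymbol x_0=(x_0^i)_{i\le N}$ and $g_0^N=g_0$, the value is
$$
V_N(\boldsymbol x_0,g_0,\boldsymbol\pi)\triangleq\sum_{t\ge0}\gamma^t\,\mathbb E R_t^N,
\qquad R_t^N\triangleq\frac1N\sum_{i=1}^N r(x_t^i,u_t^i,z_t^N). \tag{1}
$$

## 3 The Mean-Field Control Framework

Given $(\mu,g,\pi)$, form the state-action distribution $q(x,u)=\mu(x)\pi(x,\mu,g)(u)$. Let $\nu$ be its action marginal, and put $z=(\mu,g,\nu)$. The mean-field transitions and reward are
$$
P^{\rm MF}(\mu,g,\pi)\triangleq\langle q,P(\cdot,z)\rangle,\quad
P_G^{\rm MF}(\mu,g,\pi)\triangleq P_G(z),\quad
r^{\rm MF}(\mu,g,\pi)\triangleq\langle q,r(\cdot,z)\rangle, \tag{2}
$$
where the dot stands for $(x,u)$. The infinite system evolves by $\mu_{t+1}=P^{\rm MF}(\mu_t,g_t,\pi_t)$ and $g_{t+1}\sim P_G^{\rm MF}(\mu_t,g_t,\pi_t)$. Its value is
$$
V_\infty(\mu_0,g_0,\boldsymbol\pi)\triangleq\sum_{t\ge0}\gamma^t\,\mathbb E\,r^{\rm MF}(\mu_t,g_t,\pi_t).
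$$
Write $v_t(\mu,g)\triangleq V_\infty(\mu,g,(\pi_t,\pi_{t+1},\dots))$. Conditioning on the first transition gives the Bellman equation
$$
v_t(\mu,g)=r^{\rm MF}(\mu,g,\pi_t)+\gamma\big\langle P_G^{\rm MF}(\mu,g,\pi_t),\;v_{t+1}(P^{\rm MF}(\mu,g,\pi_t),\cdot)\big\rangle. \tag{3}
$$

## 4 Approximation Result

We work under the two assumptions of MAU.

**Assumption 1.** For all $x,u$ and all $z=(\mu,g,\nu)$, $z'=(\mu',g,\nu')$, writing $d=|\mu-\mu'|_1+|\nu-\nu'|_1$,

- (a) $|r(x,u,z)|\le M_R$,
- (b) $|r(x,u,z)-r(x,u,z')|\le L_R\,d$,
- (c) $|P(x,u,z)-P(x,u,z')|_1\le L_P\,d$,
- (d) $|P_G(z)-P_G(z')|_1\le L_G\,d$.

The constants are nonnegative, and $L_P>0$.

**Assumption 2.** Every $\pi\in\Pi$ satisfies $|\pi(x,\mu,g)-\pi(x,\mu',g)|_1\le L_Q|\mu-\mu'|_1$ for all $x,\mu,\mu',g$.

Both assumptions compare arguments with the *same* global state, which is the only comparison our proof makes. As in MAU, set
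$$
S_P\triangleq1+L_Q+L_P(2+L_Q),\quad S_R\triangleq M_R(1+L_Q)+L_R(2+L_Q),\quad S_G\triangleq L_G(2+L_Q).
$$
We also write $e_{\mathcal Y}\triangleq\sqrt{|\mathcal Y|/N}$ for a finite set $\mathcal Y$, and
$$
\tilde L_R\triangleq L_R+\frac{\gamma M_RL_G}{1-\gamma},\qquad
\tilde S_R\triangleq M_R(1+L_Q)+\tilde L_R(2+L_Q)=S_R+\frac{\gamma M_RS_G}{1-\gamma}.
$$

The following theorem is proved in Appendix A.

**Theorem 1.** *Let $\mu_0$ be the empirical distribution of $\boldsymbol x_0$, and let $g_0\in\mathcal G$. Under Assumptions 1 and 2, if $\gamma S_P<1$, then*
$$
\begin{aligned}
\Big|\sup_{\boldsymbol\pi}V_N(\boldsymbol x_0,g_0,\boldsymbol\pi)-\sup_{\boldsymbol\pi}V_\infty(\mu_0,g_0,\boldsymbol\pi)\Big|
&\le\sup_{\boldsymbol\pi}\big|V_N(\boldsymbol x_0,g_0,\boldsymbol\pi)-V_\infty(\mu_0,g_0,\boldsymbol\pi)\big|\\
&\le\frac{\tilde L_R\,e_{\mathcal U}}{1-\gamma}+\frac{\gamma\tilde S_R\,(2e_{\mathcal X}+L_Pe_{\mathcal U})}{(1-\gamma)(1-\gamma S_P)},
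\end{aligned} \tag{4}
$$
*where the suprema range over all sequences of policies in $\Pi$.*

This implies Theorem 1 of MAU. With $C_P=2+L_P$, their bound reads
$$
\begin{aligned}
&\frac{M_R+L_R\sqrt{|\mathcal U|}}{(1-\gamma)\sqrt N}+\frac{\gamma M_RL_G}{(1-\gamma)^2}\,e_{\mathcal U}\\
&+\frac{C_P}{S_P-1}\left[\Big(\frac{M_RS_G}{S_P-1}+S_R\Big)\Big\{\frac1{1-\gamma S_P}-\frac1{1-\gamma}\Big\}-\frac{\gamma M_RS_G}{(1-\gamma)^2}\right](e_{\mathcal X}+e_{\mathcal U}).
\end{aligned}
$$
The square bracket equals
$$
\frac{\gamma}{(1-\gamma)(1-\gamma S_P)}\left(S_R(S_P-1)+M_RS_G\Big(1-\frac{1-\gamma S_P}{1-\gamma}\Big)\right)
=\frac{\gamma(S_P-1)\tilde S_R}{(1-\gamma)(1-\gamma S_P)}. \tag{5}
$$
Their bound is therefore exactly
$$
\frac{M_R}{(1-\gamma)\sqrt N}+\frac{\tilde L_R\,e_{\mathcal U}}{1-\gamma}+\frac{\gamma\tilde S_R\,(2+L_P)(e_{\mathcal X}+e_{\mathcal U})}{(1-\gamma)(1-\gamma S_P)},
$$
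which dominates (4) term by term.

The form of (4) also explains why $|\mathcal G|$ is absent. The only effect of the global state is to replace $L_R$ by $\tilde L_R$.

## 5 Improvement in a Special Case

The size of the action space drops out under the following restriction.

**Assumption 3.** None of $r$, $P$, $P_G$ depends on the action distribution $\nu$.

**Theorem 2.** *Put $Q_P\triangleq1+L_Q+L_P$ and $\tilde Q_R\triangleq M_R(1+L_Q)+\tilde L_R$. Under Assumptions 1–3, if $\gamma Q_P<1$, then (4) holds with its last expression replaced by*
$$
\frac{2\gamma\tilde Q_R\,e_{\mathcal X}}{(1-\gamma)(1-\gamma Q_P)}.
$$

The proof is in Appendix D. By the calculation in (5), the bound in Theorem 2 of MAU is this quantity plus $M_R/((1-\gamma)\sqrt N)$.

## 6 Proof Outline

### 6.1 An Auxiliary Flow

Fix $\boldsymbol\pi$ and run the $N$-agent system. Along its global states, define
$$
\bar\mu_0\triangleq\mu_0,\qquad \bar\mu_{t+1}\triangleq P^{\rm MF}(\bar\mu_t,\,g_t^N,\,\pi_t). \tag{6}
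$$
Let $\bar q_t$, $\bar\nu_t$ and $\bar z_t=(\bar\mu_t,g_t^N,\bar\nu_t)$ be the objects $q,\nu,z$ of Section 3 formed from $(\bar\mu_t,g_t^N,\pi_t)$. Put $\bar R_t\triangleq\langle\bar q_t,r(\cdot,\bar z_t)\rangle$.

The construction has two useful properties. First, $z_t^N$ and $\bar z_t$ have the same global state, so Assumption 1 always applies to them. Second, $\bar q_t$, $\bar z_t$ and even $\bar\mu_{t+1}$ are $\mathcal F_t$-measurable, so they are constants during the step from $t$ to $t+1$.

We measure the error by
$$
a_t\triangleq\mathbb E|\mu_t^N-\bar\mu_t|_1,\qquad d_t\triangleq a_t+\mathbb E|\nu_t^N-\bar\nu_t|_1.
$$

### 6.2 Steps of the Proof

**Step 1:** A variance bound gives $a_{t+1}\le S_Pa_t+2e_{\mathcal X}+L_Pe_{\mathcal U}$, just as if there were no global state.

**Step 2:** The Bellman equation, evaluated at $(\bar\mu_t,g_t^N)$, gives $|V_N-V_\infty|\le\sum_t\gamma^t(\tilde S_Ra_t+\tilde L_Re_{\mathcal U})$.

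**Step 3:** Summing the recursion of Step 1 bounds $\sum_t\gamma^ta_t$.

## 7 Conclusions

Once the mean-field update is driven by the realized global states, the classical error recursion applies unchanged. The influence of the population on the global state then costs no more than an extra term in the Lipschitz constant of the reward. This recovers both approximation theorems of MAU from one-step estimates.

## Appendix A: Proof of Theorem 1

We use the notation of Section 6.1.

### A.1 Approximation Lemmas

The following lemmas are proved in Appendices B and C.

**Lemma 1.** *If $Z$ is the average of $N$ independent random elements of $\Delta(\mathcal Y)$, then $\mathbb E|Z-\mathbb EZ|_1\le e_{\mathcal Y}$.*

**Lemma 2.** *Under Assumptions 1 and 2, for every $t\ge0$,*
$$
d_t\le(2+L_Q)a_t+e_{\mathcal U}, \tag{7}
$$
$$
a_{t+1}\le(1+L_Q)a_t+L_Pd_t+2e_{\mathcal X}, \tag{8}
$$
$$
|\mathbb ER_t^N-\mathbb E\bar R_t|\le M_R(1+L_Q)a_t+L_Rd_t. \tag{9}
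$$

### A.2 Proof of the Theorem

Let $W_t\triangleq\mathbb E\,v_t(\bar\mu_t,g_t^N)$, so that $W_0=V_\infty(\mu_0,g_0,\boldsymbol\pi)$. The function $h_t\triangleq v_{t+1}(\bar\mu_{t+1},\cdot)$ on $\mathcal G$ is $\mathcal F_t$-measurable and bounded in absolute value by $M_R/(1-\gamma)$. The Bellman equation (3) and the transition law of $g_{t+1}^N$ give, respectively,
$$
W_t=\mathbb E\bar R_t+\gamma\,\mathbb E\langle P_G(\bar z_t),h_t\rangle,\qquad
W_{t+1}=\mathbb E\langle P_G(z_t^N),h_t\rangle.
$$
By Assumption 1(d),
$$
|\mathbb E\bar R_t+\gamma W_{t+1}-W_t|\le\frac{\gamma M_RL_G}{1-\gamma}\,d_t. \tag{10}
$$
Since $W_t$ is bounded, $\sum_t\gamma^t(W_t-\gamma W_{t+1})=W_0$. Using (9) and (10), and then (7), we obtain
$$
\begin{aligned}
|V_N-V_\infty|&=\Big|\sum_{t\ge0}\gamma^t\big(\mathbb ER_t^N+\gamma W_{t+1}-W_t\big)\Big|\\
&\le\sum_{t\ge0}\gamma^t\big(M_R(1+L_Q)a_t+\tilde L_Rd_t\big)
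\;\le\;\tilde S_RA+\frac{\tilde L_Re_{\mathcal U}}{1-\gamma},
\end{aligned} \tag{11}
$$
where $A\triangleq\sum_t\gamma^ta_t$. This sum is finite because $a_t\le2$.

Put $\varepsilon\triangleq2e_{\mathcal X}+L_Pe_{\mathcal U}$. Substituting (7) into (8) gives $a_{t+1}\le S_Pa_t+\varepsilon$. Multiply by $\gamma^{t+1}$ and sum over $t$. Since $a_0=0$ and $\gamma S_P<1$,
$$
A\le\gamma S_PA+\frac{\gamma\varepsilon}{1-\gamma},\qquad\text{so}\qquad
A\le\frac{\gamma\varepsilon}{(1-\gamma)(1-\gamma S_P)}. \tag{12}
$$
Inserting (12) into (11) proves the second inequality of (4), as $\boldsymbol\pi$ was arbitrary. The first inequality holds for any two bounded functions of $\boldsymbol\pi$. ∎

## Appendix B: Proof of Lemma 1

Write $Z=\frac1N\sum_iZ^i$. Independence and $Z^i(y)^2\le Z^i(y)$ give $\operatorname{Var}Z(y)\le\mathbb EZ(y)/N$. Applying Cauchy–Schwarz twice, and using $\sum_y\mathbb EZ(y)=1$,
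$$
\mathbb E|Z-\mathbb EZ|_1\le\sum_{y}\sqrt{\mathbb EZ(y)/N}\le\sqrt{|\mathcal Y|/N}.\qquad∎
$$

## Appendix C: Proof of Lemma 2

Let $q_t^N\triangleq\frac1N\sum_i\delta_{(x_t^i,u_t^i)}$ and $p_t\triangleq\mathbb E[q_t^N\mid\mathcal F_t]$. Then
$$
p_t(x,u)=\mu_t^N(x)\,\pi_t(x,\mu_t^N,g_t^N)(u),\qquad
\bar q_t(x,u)=\bar\mu_t(x)\,\pi_t(x,\bar\mu_t,g_t^N)(u).
$$
Changing the first factor costs $|\mu_t^N-\bar\mu_t|_1$ in $L_1$. Changing the second costs at most $L_Q|\mu_t^N-\bar\mu_t|_1$, by Assumption 2. Hence
$$
\mathbb E|p_t-\bar q_t|_1\le(1+L_Q)a_t. \tag{13}
$$
Let $f:\mathcal X\times\mathcal U\to\Delta(\mathcal Y)$ be $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vectors $f(x_t^i,u_t^i)$ are independent, and their average $\langle q_t^N,f\rangle$ has mean $\langle p_t,f\rangle$. Also $|\langle p_t-\bar q_t,f\rangle|_1\le|p_t-\bar q_t|_1$. Thus Lemma 1 and (13) give
$$
\mathbb E\big|\langle q_t^N-\bar q_t,f\rangle\big|_1\le e_{\mathcal Y}+(1+L_Q)a_t. \tag{14}
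$$

*Actions.* For $f(x,u)=\delta_u$, the left side of (14) is $\mathbb E|\nu_t^N-\bar\nu_t|_1$. This proves (7).

*States.* By (2) and (6),
$$
\begin{aligned}
\mu_{t+1}^N-\bar\mu_{t+1}
={}&\big(\mu_{t+1}^N-\langle q_t^N,P(\cdot,z_t^N)\rangle\big)\\
&+\langle q_t^N,P(\cdot,z_t^N)-P(\cdot,\bar z_t)\rangle
+\langle q_t^N-\bar q_t,P(\cdot,\bar z_t)\rangle.
\end{aligned}
$$
The first term has expected norm at most $e_{\mathcal X}$, by Lemma 1 applied to the vectors $\delta_{x_{t+1}^i}$ given $\mathcal F_t$ and the actions. The second contributes at most $L_Pd_t$, by Assumption 1(c). The third contributes at most $e_{\mathcal X}+(1+L_Q)a_t$, by (14) with $f=P(\cdot,\bar z_t)$. This proves (8).

*Rewards.* Similarly,
$$
R_t^N-\bar R_t=\langle q_t^N,r(\cdot,z_t^N)-r(\cdot,\bar z_t)\rangle+\langle q_t^N-\bar q_t,r(\cdot,\bar z_t)\rangle.
$$
The first term has expected absolute value at most $L_Rd_t$, by Assumption 1(b). Conditioning on $\mathcal F_t$ shows that the second has mean $\mathbb E\langle p_t-\bar q_t,r(\cdot,\bar z_t)\rangle$. By (13) and Assumption 1(a), this mean is at most $M_R(1+L_Q)a_t$ in absolute value. This proves (9). ∎

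## Appendix D: Proof of Theorem 2

Under Assumption 3, parts (b)–(d) of Assumption 1 hold with $d=|\mu-\mu'|_1$. Hence (8), (9) and (10) hold with $a_t$ in place of $d_t$. The first inequality in (11) becomes $|V_N-V_\infty|\le\tilde Q_RA$, and (8) becomes $a_{t+1}\le Q_Pa_t+2e_{\mathcal X}$. Summing as in (12) gives $A\le2\gamma e_{\mathcal X}/((1-\gamma)(1-\gamma Q_P))$, and the claim follows. ∎
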